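# EXACT LOCAL MINIMAX CONSTANTS FOR THE DECONVOLUTION OF PROBABILITY DENSITIES WITH FOURIER ZEROS, UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

Hohage, Maréchal, Simar, and Vanhems (2024) proved that, below a saturation level, mollification estimates a density in $B^u_{2,\infty}(\mathbb R^d)$ at the rate $n^{-2u/(2u+2a+d)}$ if the Fourier transform of the error density has no zeros and decays like $|\xi|^{-a}$. We allow zeros and determine the exact local asymptotic minimax constant. The error density is known, has all moments, belongs to some $L^\kappa$ with $\kappa>1$, and satisfies a division inequality. Uniform laws on balls and cubes, and their convolutions, are examples. At every density with all moments, we characterize the constant by a variational formula, and one estimator attains it for all $u>0$ without knowledge of $u$. For $m$-fold convolutions of a radial beta law, in any dimension, we compute the constant explicitly and need only $2m-1$ moments of the unknown density. For uniform errors on an interval, it is proportional to a power of Gini's mean difference.

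## 1. INTRODUCTION

In density deconvolution, the density $f$ of a random vector $X$ is estimated from $n$ independent copies of $Y=X+\varepsilon$, where $\varepsilon$ has a known density $\gamma$. When the Fourier transform $\hat\gamma$ does not vanish, the rates of convergence are classical (Carroll and Hall, 1988; Fan, 1991) and can be reached adaptively (see, e.g., Comte and Lacour, 2013). Hohage, Maréchal, Simar, and Vanhems (2024), hereafter HMSV, study regularization by mollification under the condition

$$C^{-1}(1+|\xi|)^{-a}\le|\hat\gamma(\xi)|\le C(1+|\xi|)^{-a},\qquad \xi\in\mathbb R^d. \tag{1}$$

Their Theorem 16 concerns a mollifier of order $s$ with $4s\ge d-2a$ and a density $f\in B^u_{2,\infty}(\mathbb R^d)$ with $u<s+a$. It bounds the mean integrated squared error by $O(n^{-\alpha})$, where

$$\alpha:=\frac{2u}{2u+b},\qquad b:=2a+d. \tag{2}$$

Their adaptive version, Theorem 21, loses a logarithmic factor. Karamehmedović, Maréchal, and Petrov (2026) have since obtained order-optimal bounds for mollification on the circle, with deterministic noise.

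Condition (1) excludes many bounded errors, starting with the uniform law. Zeros of $\hat\gamma$ can slow down the rate (Hall and Meister, 2007; Goldenshluger and Kim, 2021). In dimension one, support or moment conditions on $f$ are known to restore it (Groeneboom and Jongbloed, 2003; Feuerverger, Kim, and Sun, 2008; Delaigle and Meister, 2011; Belomestny and Goldenshluger, 2021). For uniform errors, van Es (2011) computed the leading term of the risk of a particular kernel estimator.

Exact minimax constants go back to Pinsker (1980). They are known for direct density estimation (see Efromovich, 2008, and the references therein), for Gaussian inverse problems (Cavalier and Tsybakov, 2002), and for supersmooth errors (Efromovich, 1997; Butucea and Tsybakov, 2008). Ermakov (2017a, 2017b) found them for balls of $B^u_{2,\infty}$ in Gaussian sequence models. We know of no such result for density deconvolution on $\mathbb R^d$ when $\hat\gamma$ has zeros and decays polynomially.

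The present paper proves one. When $\hat\gamma$ has zeros, each value $\hat f(\xi)$ has many unbiased estimators, and the best of them depends on $f$. Under a division inequality for $\hat\gamma$, and integrability and moment conditions, we show that the local minimax risk is obtained by choosing these unbiased estimators optimally and then smoothing optimally. This sharpens the rate of HMSV to an exact constant, with no saturation and no price for adaptation.

Section 2 presents the setting. Section 3 states the main theorem, evaluates the constant for errors whose transform vanishes on spheres, and returns to condition (1). Section 4 constructs and analyzes the estimator, and Section 5 compares it with earlier methods. The longer proofs are in the appendices.

## 2. SETTING AND UNBIASED INVERSION

### 2.1. The Deconvolution Problem

2.1.1. *Assumptions.* We use the following conditions, the first of which is always in force.

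(A1) $X$ and $\varepsilon$ are independent random vectors in $\mathbb R^d$ with densities $f$ and $\gamma$, and $\gamma$ is known.

(A2) All moments of $\varepsilon$ are finite.

(A3) $\gamma\in L^\kappa(\mathbb R^d)$ for some $\kappa>1$.

Write $Th:=\gamma*h$, so that $Y$ has density $g=Tf$. Put $\chi_\xi(x):=e^{-2i\pi\xi\cdot x}$ and $\hat h(\xi):=\int\chi_\xi h$. The $L^2$-norm is $\|\cdot\|$, the Schwartz space is $\mathcal S$, and

$$\langle x\rangle:=(1+|x|^2)^{1/2},\qquad |h|_r:=\int\langle x\rangle^r|h(x)|\,dx .$$

The letter $\psi$ denotes a smooth probability density supported in the unit ball. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

2.1.2. *Zeros.* In place of (1), we use an inequality of the kind that occurs in the division of distributions (Hörmander, 1958).

**Definition 1.** Let $a\ge0$. A smooth function $\Theta$ on $\mathbb R^d$ has the *division property* $D(a)$ if, for every $j$, there are $k$ and $C$ such that

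$$\max_{|\sigma|\le j}|\partial^\sigma F(\xi)|\le C\langle\xi\rangle^a\max_{|\sigma|\le k}\ \sup_{|\zeta-\xi|\le k}|\partial^\sigma(\Theta F)(\zeta)| \tag{3}$$

for all $F\in C^\infty(\mathbb R^d)$ and all $\xi\in\mathbb R^d$.

PROPOSITION 2 (Sufficient conditions).

(a) *A real function $\Theta$ has $D(a)$ if $|\partial^\sigma\Theta|\le C_\sigma\langle\xi\rangle^{-a}$ for all $\sigma$ and $|\Theta|+|\nabla\Theta|\ge c\langle\xi\rangle^{-a}$.*

(b) *If $\Theta_1$ has $D(a_1)$ and $\Theta_2$ has $D(a_2)$, then $\Theta_1\Theta_2$ has $D(a_1+a_2)$. If $\Theta$ has $D(a)$ on $\mathbb R$, then $\xi\mapsto\Theta(\xi_i)$ has $D(a)$ on $\mathbb R^d$.*

(c) *Under (1) and (A2), $\hat\gamma$ has $D(a')$ for every $a'>a$.*

Our main example is the radial beta density $\gamma_0(x)\propto(1-|x|^2)^\mu1_{\{|x|<1\}}$, with $\mu>-1$. For $\mu=0$, it is the uniform density on the unit ball. Set

$$\nu:=\mu+d/2,\qquad a_0:=\nu+1/2,\qquad A:=\Gamma(\nu+1)\pi^{-\nu-1}.$$

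Then

$$\hat\gamma_0(\xi)=\Gamma(\nu+1)\frac{J_\nu(2\pi|\xi|)}{(\pi|\xi|)^{\nu}}=\frac{A}{|\xi|^{a_0}}\cos\Big(2\pi|\xi|-\frac{\pi a_0}2\Big)+O(|\xi|^{-a_0-1}) \tag{4}$$

as $|\xi|\to\infty$. All derivatives of the remainder obey the same bound, and the positive zeros of the Bessel function $J_\nu$ are simple (Watson, 1944). By (a), $\hat\gamma_0$ has $D(a_0)$. By (b), the $m$-fold convolution of $\gamma_0$ gives $D(ma_0)$, and the uniform law on a cube gives $D(d)$. Multiple zeros and crossing hypersurfaces of zeros are thus allowed.

### 2.2. Inversion Schemes

The exponent $a$ is now fixed. Let $Q$ range over the cubes $k+[0,1)^d$ with $k\in\mathbb Z^d$, and put $\langle Q\rangle:=\langle k\rangle$.

**Definition 3.** Let $p\ge0$ be an integer. A Borel function $\ell:\mathbb R^d\times\mathbb R^d\to\mathbb C$ is a *scheme of order $p$* if it has the following two properties.

(i) For almost every $\xi$, $\sup_y\langle y\rangle^{-p}|\ell(\xi,y)|^2<\infty$ and $E\,\ell(\xi,x+\varepsilon)=\chi_\xi(x)$ for all $x$.

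(ii) For some $L$, $\int_Q|\ell(\xi,y)|^2d\xi\le L\langle Q\rangle^{2a}\langle y\rangle^p$ for all $Q$ and $y$.

We write $\ell\in\mathcal L_p(L)$, or simply $\ell\in\mathcal L_p$, and set $v_{\ell,f}(\xi):=E_f|\ell(\xi,Y)|^2$.

If $Y$ has $p$ moments, then $\ell(\xi,Y)$ is unbiased for $\hat f(\xi)$, with variance at most $v_{\ell,f}(\xi)$. Property (i) is the adjoint equation of the method of approximate inverses (Louis and Maass, 1990). Under (1), $\chi_\xi(y)/\hat\gamma(\xi)$ is a scheme of order 0. If $\hat\gamma(z)=0$, then $\chi_z(Y)$ has mean zero for every $f$ and can serve as a control variate.

Schemes can be patched together cube by cube. They can also be smoothed: if $\ell\in\mathcal L_p$, then

$$\ell^\psi(\xi,y):=\int\ell(\xi,y+z)\overline{\chi_\xi(z)}\psi(z)\,dz \tag{5}$$

belongs to $\mathcal L_p$, by Fubini's theorem and Jensen's inequality. Lemma A.1 shows that schemes exist under (A2) and $D(a)$.

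## 3. CONVERGENCE ANALYSIS

### 3.1. Besov–Nikolskiĭ Balls and the Benchmark Risk

Following HMSV, let

$$e_f(t):=\int_{|\xi|>t}|\hat f|^2,\qquad \|f\|^2_{B^u_{2,\infty}}:=\sup_{t>0}(1+t)^{2u}e_f(t).$$

For $u,R>0$, let $\mathcal F$ be the set of probability densities with $\|f\|_{B^u_{2,\infty}}\le R$. The neighborhoods of $f_0\in\mathcal F$ are

$$\mathcal U_{r,\delta}(f_0):=\{f\in\mathcal F:|f-f_0|_r<\delta\},\qquad r\ge0,\ \delta>0 .$$

For $\mathcal U\subset\mathcal F$, put

$$\mathcal R_n(\mathcal U):=\inf_{\tilde f_n}\sup_{f\in\mathcal U}E_f\|\tilde f_n-f\|^2,\qquad \mathcal R_n^*(\mathcal U):=\sup_{f\in\mathcal U}E_f\|f_n^*-f\|^2 .$$

The infimum is over all estimators. The estimator $f_n^*$ is defined in Section 4.1. It is built on one fixed scheme $\ell_0$ and does not depend on $u$, $R$, or $f_0$.

For $x,y\ge0$, let

$$H(x,y):=\frac{xy}{x+y}=\min_{w}\big[(1-w)^2x+w^2y\big],\qquad H(0,0):=0 .$$

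This function is nondecreasing, concave, and homogeneous of degree one. Consequently,

$$H(x,y+y')\le H(x,y)+\min(x,y'),\qquad \int_BH(\theta,v)\le H\Big(\int_B\theta,\int_Bv\Big), \tag{6}$$

and the second inequality is an equality if $\theta$ is proportional to $v$ on $B$. For a locally integrable $v\ge0$, define

$$\rho_n(v):=\sup\Big\{\int H\big(\theta(\xi),v(\xi)/n\big)\,d\xi:\ \theta\ge0,\ \int_{|\xi|>t}\theta\le R^2t^{-2u}\text{ for all }t>0\Big\}. \tag{7}$$

This is the risk of the ideal filter at the least favorable spectrum $\theta$. The next lemma is a continuous form of the computation in Ermakov (2017a, 2017b). Let

$$P:=\frac{\pi}{\sin\pi\alpha}\,\alpha^{1-\alpha}(1-\alpha)^\alpha R^{2-2\alpha}.$$

LEMMA 4. *Let $V>0$.*

(a) *If $\limsup_{t\to\infty}t^{-b}\int_{|\xi|\le t}v\le V$, then $\limsup_n n^\alpha\rho_n(v)\le PV^\alpha$.*

(b) *If $\liminf_{t\to\infty}t^{-b}\int_{t\le|\xi|<\lambda t}v\ge(\lambda^b-1)V$ for all $\lambda>1$, then $\liminf_n n^\alpha\rho_n(v)\ge PV^\alpha$.*

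**Proof.** Define $K$ by $K^{2u+b}=2uR^2n/(bV)$. The substitution $t=Kx$ and Euler's beta integral give

$$\int_0^\infty H\big(2uR^2t^{-2u-1},\,bVt^{b-1}/n\big)\,dt=PV^\alpha n^{-\alpha}. \tag{8}$$

The minimizing weight in the integrand is $w(t)=(1+(t/K)^{2u+b})^{-1}$.

For (a), bound $H(\theta,v/n)$ by $(1-w(|\xi|))^2\theta+w(|\xi|)^2v/n$. Since $w$ decreases, integration by parts in $|\xi|$ bounds the integral by $1+o(1)$ times (8), uniformly in $\theta$.

For (b), let $t_i=K\lambda^i$, $i\in\mathbb Z$. On the shell $t_i\le|\xi|<t_{i+1}$, take $\theta$ proportional to $v$, with mass $R^2(t_{i+1}^{-2u}-t_{i+2}^{-2u})$ (or $\theta=0$ if $v$ vanishes there). This $\theta$ is admissible in (7). By (6) and Fatou's lemma, $\liminf n^\alpha\rho_n(v)$ is bounded below by a Riemann sum for $n^\alpha$ times (8). Let $\lambda\downarrow1$. □

### 3.2. The Exact Constant

The main theorem rests on two bounds, proved in Section 4.2 and Appendix A, respectively.

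PROPOSITION 5 (Upper bound). *Assume (A2) and (A3), and let $f_n^*$ be built on $\ell_0\in\mathcal L_{p_0}$. Let $p\ge p_0$, $\ell\in\mathcal L_p$, and $f_0\in\mathcal F$ with $|f_0|_p<\infty$. For every $\eta>0$, there is $\delta>0$ such that, for all large $n$,*

$$\mathcal R_n^*(\mathcal U_{p,\delta}(f_0))\le\rho_n(v_{\ell,f_0})+\eta n^{-\alpha}.$$

PROPOSITION 6 (Lower bound). *Assume (A2), that a scheme exists, and that $\hat\gamma$ has $D(a')$ for every $a'>a$. Let $f_0\in\mathcal F$ have all moments. For all $r\ge0$, $\delta>0$, and $\eta\in(0,1)$, there is a scheme $\ell$ such that, for all large $n$,*

$$\mathcal R_n(\mathcal U_{r,\delta}(f_0))\ge(1-\eta)\rho_n(v_{\ell,f_0})-\eta n^{-\alpha}.$$

THEOREM 7 (Exact local minimax constant). *Assume (A1)–(A3) and that $\hat\gamma$ has $D(a)$. For all $u,R>0$ and every $f_0\in\mathcal F$ with all moments,*

$$\inf_{r,\delta}\limsup_{n\to\infty}n^\alpha\mathcal R_n(\mathcal U_{r,\delta}(f_0))=\inf_{r,\delta}\limsup_{n\to\infty}n^\alpha\mathcal R^*_n(\mathcal U_{r,\delta}(f_0))=\mathcal C(f_0),$$

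*where*

$$\mathcal C(f_0):=\inf_{p}\inf_{\ell\in\mathcal L_p}\limsup_{n\to\infty}n^\alpha\rho_n(v_{\ell,f_0})<\infty .$$

*The statement also holds with $\liminf$ in all three places.*

**Proof.** A scheme exists by Lemma A.1, so $\mathcal C(f_0)$ is finite by Lemma 4(a). Proposition 6 shows that the first expression is at least $\mathcal C(f_0)$. Proposition 5 shows that the second is at most $\mathcal C(f_0)$. Finally, $\mathcal R_n\le\mathcal R_n^*$. The same argument applies to lower limits. □

**Remark 8.** The constant can vanish if $a$ is taken larger than necessary. It is positive if $\gamma$ has compact support, $|\hat\gamma|\le C\langle\xi\rangle^{-a}$ on an open cone, and $f_0$ is continuous and positive. To see this, take $h=\overline{\chi_\xi}\psi$. For every scheme and almost every $\xi$ in a smaller cone,

$$1=\Big|\int\ell(\xi,\cdot)\,Th\Big|^2\le v_{\ell,f_0}(\xi)\int\frac{|Th|^2}{Tf_0}\le C\,v_{\ell,f_0}(\xi)\langle\xi\rangle^{-2a},$$

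with $C$ independent of $\ell$. Lemma 4(b) then applies. This covers the cube, with $a=d$.

### 3.3. Errors With Zeros on Spheres

Let $\gamma$ be the $m$-fold convolution of $\gamma_0$, and let $a=ma_0$. Put $G_j:=\binom{j+m-1}{m-1}$ for $j\ge0$ and $G_j:=0$ for $j<0$. With $g=Tf$, define

$$\mathcal V(f):=\frac1b\Big(\frac2A\Big)^{2m}\int_{S^{d-1}}\int_{\mathbb R^d}\ \inf_{\deg\Pi<m}\ \sum_{j\in\mathbb Z}g(y+2j\omega)\big(G_j-\Pi(j)\big)^2\,dy\,d\omega . \tag{9}$$

Here $\Pi$ ranges over real polynomials and $d\omega$ is the surface measure, which is the counting measure on $\{-1,1\}$ if $d=1$.

THEOREM 9 (Explicit constant). *Let $d,m\ge1$ and $\mu>-1$, let $\gamma$ be as above, and build $f_n^*$ on the scheme (B.1). For all $u,R>0$ and every $f_0\in\mathcal F$ with $|f_0|_{2m-1}<\infty$, we have $0<\mathcal V(f_0)<\infty$ and*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}n^\alpha\mathcal R_n(\mathcal U_{2m-1,\delta}(f_0))=\lim_{\delta\downarrow0}\limsup_{n\to\infty}n^\alpha\mathcal R_n^*(\mathcal U_{2m-1,\delta}(f_0))=P\,\mathcal V(f_0)^\alpha .$$

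The proof is in Appendix B.

COROLLARY 10 (Uniform errors). *Let $\varepsilon$ be uniform on $[-1,1]$, and let $f_0\in\mathcal F$ have a finite first moment. Then the constant in Theorem 9 is*

$$P\Big(\frac{8\pi^2}{3}\,E|X-X'|\Big)^{2u/(2u+3)},$$

*where $X$ and $X'$ are independent with density $f_0$.*

**Proof.** Here $b=3$ and $A=1/(2\pi)$. If $F$ is the distribution function of $X$, then $g(y)=(F(y+1)-F(y-1))/2$. The infimum in (9) is

$$H\Big(\sum_{j\ge0}g(y+2j\omega),\sum_{j<0}g(y+2j\omega)\Big)=\tfrac12F(y-\omega)\big(1-F(y-\omega)\big).$$

Hence $\mathcal V(f_0)=\frac{16\pi^2}3\int F(1-F)$, and $2\int F(1-F)=E|X-X'|$. □

### 3.4. Errors Without Zeros

Under (1), the dependence on $f_0$ disappears, and the upper bound needs no moments. The estimator $f_{\beta,n}$ of HMSV multiplies the empirical transform $n^{-1}\sum_k\chi_\xi(Y_k)$ by $w_\beta/\hat\gamma$, where

$$w_\beta(\xi):=\frac{|\hat\gamma(\xi)|^2\hat\varphi(\beta\xi)}{|\hat\gamma(\xi)|^2+(1-\hat\varphi(\beta\xi))^2}$$

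and $\varphi$ is the mollifier.

COROLLARY 11. *Assume (A1) and (1) with $a>0$, and build $f_n^*$ on $\ell_0=\chi_\xi/\hat\gamma(\xi)$. Let $u,R>0$.*

(a) *We have $\mathcal R_n^*(\mathcal F)\le(1+o(1))\rho_n(|\hat\gamma|^{-2})$, and $\rho_n(|\hat\gamma|^{-2})\asymp n^{-\alpha}$.*

(b) *If (A2) holds, then $\mathcal R_n(\mathcal F)=(1+o(1))\rho_n(|\hat\gamma|^{-2})$.*

(c) *Suppose that $|\xi|^a|\hat\gamma(\xi)|\to A_1$ as $|\xi|\to\infty$, and put $V=|S^{d-1}|/(bA_1^2)$. Then $n^\alpha\rho_n(|\hat\gamma|^{-2})\to PV^\alpha$. The bound in (a) also holds for $f_{\beta,n}$ if $\hat\varphi(\xi)=\exp(-|\xi|^s)$, $s=u+d/2$, and $\beta^s=A_1K^{-s-a}$, with $K$ as in the proof of Lemma 4.*

**Proof.** The statements on the size of $\rho_n$ follow from Lemma 4. The risk bound in (a) is proved in Section 4.2.

For (b), Proposition 2(c) allows us to apply Proposition 6 at a sufficiently flat Gaussian density. Every $\phi$ with $\hat\phi\in C_c^\infty$ equals $Th$ for some $h\in\mathcal S$. Thus every scheme satisfies $\int\ell(\xi,\cdot)\phi=\hat\phi(\xi)/\hat\gamma(\xi)$, and so $\ell=\ell_0$ almost everywhere.

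For (c), the risk is at most $\int(1-w_\beta)^2|\hat f|^2+n^{-1}\int w_\beta^2|\hat\gamma|^{-2}$. Since $2s+2a=2u+b$, we have $w_\beta(K\xi)\to(1+|\xi|^{2u+b})^{-1}$ locally uniformly on $\xi\ne0$. As in Lemma 4(a), the range $\eta K\le|\xi|\le K/\eta$ contributes at most $(PV^\alpha+o(1))n^{-\alpha}$.

On $|\xi|<\eta K$, we have $0\le1-w_\beta\le C(|\xi|/K)^s$, so this range contributes at most $C\eta^dn^{-\alpha}$. On $|\xi|>K/\eta$, the squared bias is at most $C\eta^{2u}n^{-\alpha}$. So is the variance up to $|\xi|=1/\beta$, because $w_\beta\le C(K/|\xi|)^{2u+b}$ there. The remaining variance is $O(\beta^{2a-d}/n)$, which is $o(n^{-\alpha})$ since $4s>d-2a$. Let $\eta\downarrow0$. □

## 4. DATA-DRIVEN SELECTION

### 4.1. The Estimator

We combine a growing list of schemes on each frequency block. The tools are borrowed: weakly geometric blocks (Cavalier and Tsybakov, 2002), linear aggregation on a small subsample (Nemirovski, 2000; Rigollet and Tsybakov, 2007), and the median of means (Nemirovsky and Yudin, 1983).

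*The list of schemes.* Fix $\ell_0\in\mathcal L_{p_0}$ and $\psi$. Enumerate as $g_1,g_2,\dots$ the finite sums of indicators of rational boxes with nonnegative rational coefficients. Consider each triple of integers $(p,L,k)$ with $\mathcal L_p(L)\ne\emptyset$. On each cube $Q$, choose an element of $\mathcal L_p(L)$ that minimizes $\int\int_Q|\ell(\xi,y)|^2g_k(y)\,d\xi\,dy$ to within $1/k$, and patch these choices together. Enumerate the resulting schemes as $\ell_1,\ell_2,\dots$. This list does not depend on the data. In the setting of Corollary 11, simply take $\ell_j=\ell_0$ for all $j$.

*The blocks.* Let $M:=\lceil\ln n\rceil$ and $t_i:=e^{\sqrt M}(1+1/M)^i$ for $0\le i\le I$, where $I$ is the first index with $t_I\ge n$. Thus $I\le CM^2$. Let $B_0$ be the union of the cubes with $\langle Q\rangle\le t_0$. For $i\ge1$, let $B_i$ be the union of those with $t_{i-1}<\langle Q\rangle\le t_i$. We regard $L^2(B_i)$ as a real Hilbert space, with inner product $(F,\phi)=\mathrm{Re}\int_{B_i}F\bar\phi$.

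*The aggregation.* For large $n$, set aside $M^2$ groups of $\lfloor n/M^3\rfloor$ observations. For $0\le j\le M$, let $F_j$ be the mean of $\ell_j(\cdot,Y_k)$ over the other $n'=(1-o(1))n$ observations. On $B_0$, estimate $\hat f$ by $F_0$. On each $B_i$ with $i\ge1$, proceed as follows.

1. Apply Gram–Schmidt to obtain an orthonormal basis $(\phi_k)$ of the span of $F_0,\dots,F_M$ in $L^2(B_i)$.
2. Let $c_k$ be the median of the $M^2$ group means of $(\ell_0^\psi(\cdot,Y),\phi_k)$.
3. Put $\tau_i:=t_i^b/(M^2n)$. Estimate $\hat f$ by $\sum_kc_k\phi_k$ if $\tau_i\le\sum_kc_k^2\le n$, and by $0$ otherwise.

Outside the blocks, estimate $\hat f$ by $0$. The estimator $f_n^*$ is the real part of the inverse Fourier transform of the result.

### 4.2. Convergence Result

A small subsample suffices because the variance in any one direction is much smaller than the total variance of a block.

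LEMMA 12. *Assume (A2) and (A3). There is $c>0$ such that, for all $i$ and all $\phi\in L^2(B_i)$ of norm one,*

$$E_f\big(\ell_0^\psi(\cdot,Y),\phi\big)^2\le C|f|_{p_0}\,t_i^{b-c}.$$

*In the setting of Corollary 11, the left-hand side is at most $C\|f\|\,t_i^{b-d/2}$, without (A2) or (A3).*

**Proof.** Write $t=t_i$, $p=p_0$, and $\Psi(y)=\int_{B_i}\ell_0^\psi(\xi,y)\overline{\phi(\xi)}\,d\xi$. By the Cauchy–Schwarz inequality, $|\Psi(y)|^2\le Ct^b\langle y\rangle^p$.

Since $\hat\psi$ decays rapidly, every integrable $F$ satisfies

$$\int\psi(z)\Big|\int F(\xi)\overline{\chi_\xi(z)}\,d\xi\Big|^2dz=\iint F(\xi)\overline{F(\xi')}\hat\psi(\xi'-\xi)\,d\xi\,d\xi'\le C\sum_Q\Big(\int_Q|F|\Big)^2 .$$

For $F=\ell_0(\cdot,y')\bar\phi$, the right-hand side is at most $Ct^{2a}\langle y'\rangle^p$. Apply Jensen's inequality in (5) and substitute $y'=y+z$. For all $x$ and $\varrho\ge1$, this gives

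$$\int_{|y-x|\le\varrho}|\Psi(y)|^2dy\le C\langle x\rangle^p\varrho^{p+d}t^{b-d}.$$

Now use Hölder's inequality and (A3) on $\{|\varepsilon|\le\varrho\}$, and (A2) on its complement:

$$E|\Psi(x+\varepsilon)|^2\le C\langle x\rangle^pt^b\big(\varrho^{p+d}t^{-d(1-1/\kappa)}+\varrho^{-1}\big).$$

Take for $\varrho$ a small power of $t$, and integrate against $f$.

In the setting of Corollary 11, $\ell_0^\psi=\ell_0$, and $\|\Psi\|\le Ct^a$ by Plancherel's theorem. Hence $\int|\Psi|^2g\le\|\Psi\|_\infty\|\Psi\|\,\|g\|\le Ct^{b/2+a}\|f\|$. □

**Proof of Proposition 5.** *Step 1: a good scheme is on the list.* Let $\ell\in\mathcal L_p(L)$, and let $\ell_j$ be the scheme attached to $(p,L,k)$. For every $Q$,

$$\int_Qv_{\ell_j,f}\le\int_Qv_{\ell,f_0}+L\langle Q\rangle^{2a}\big(|Tf-g_k|_p+|g_k-Tf_0|_p\big)+\frac1k .$$

The operator $T$ is bounded for $|\cdot|_p$. We can therefore fix $j$ and $\delta$ such that

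$$\int_Qv_{\ell_j,f}\le\int_Qv_{\ell,f_0}+\eta\langle Q\rangle^{2a}\qquad\text{for all }Q\text{ and all }f\in\mathcal U_{p,\delta}(f_0). \tag{10}$$

All bounds below are uniform over this neighborhood, and $n$ is so large that $M\ge j$.

*Step 2: negligible terms.* The block $B_0$ contributes $O(t_0^b/n)$ to the risk, and the frequencies outside the blocks contribute $O(n^{-2u})$. Both are $o(n^{-\alpha})$.

Condition on $F_0,\dots,F_M$. By Lemma 12, a group mean has variance at most $CM^3t_i^{b-c}/n$. By the inequalities of Chebyshev and Hoeffding, $(c_k-(\hat f,\phi_k))^2$ exceeds four times this bound with probability at most $e^{-M^2/8}$. Let $\Pi_i$ be the projection on the span of the $\phi_k$. Since $t_0$ grows faster than any power of $M$, the event

$$\Big\|\sum_kc_k\phi_k-\Pi_i\hat f\Big\|^2\le\tau_i/4\qquad\text{for all }1\le i\le I \tag{11}$$

fails with probability at most $CM^3e^{-M^2/8}$. The loss on $B_1\cup\dots\cup B_I$ never exceeds $2nI+2R^2$. The failure of (11) thus contributes $o(n^{-\alpha})$.

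*Step 3: one block.* Put $\theta_i=\int_{B_i}|\hat f|^2$ and $D_i=\theta_i-\|\Pi_i\hat f\|^2$, and suppose that (11) holds. If $\sum c_k^2\ge\tau_i$, then $\theta_i\ge\tau_i/4$ and $\sum c_k^2\le4\theta_i\le n$. The block is then kept, with loss at most $D_i+\tau_i/4$. Otherwise, $\|\Pi_i\hat f\|^2\le9\tau_i/4$, and the loss is $D_i+\|\Pi_i\hat f\|^2$. In both cases, the loss is at most $D_i+\min(\theta_i,3\tau_i)$.

The span contains every real multiple of $F_j$, and $F_j$ is unbiased. Therefore

$$ED_i\le H\Big(\theta_i,\frac1{n'}\int_{B_i}v_{\ell_j,f}\Big).$$

Let $s_i=n^{-1}\int_{B_i}v_{\ell,f_0}$, and note that $\sum_{Q\subset B_i}\langle Q\rangle^{2a}\le Ct_i^b/M$. By (6) and (10), the risk is at most

$$(1+o(1))\sum_{i\ge1}H(\theta_i,s_i)+C\sum_{i\ge1}\min\Big(\theta_i,\frac{\eta t_i^b}{Mn}\Big)+o(n^{-\alpha}),$$

with $C$ independent of $\eta$.

*Step 4: summation.* For every $t\ge t_0$, the second sum is at most $C(\eta t^b/n+t^{-2u})$. The choice $t=(n/\eta)^{1/(2u+b)}$ bounds it by $C(\eta/n)^\alpha$.

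For the first sum, let $\theta$ be proportional to $v_{\ell,f_0}$ on each $B_i$ with $s_i>0$, with mass $\theta_i$, and zero elsewhere. Within a block, the ratio of any two values of $|\xi|$ tends to one uniformly. Hence $\int_{|\xi|>t}\theta\le(1+o(1))R^2t^{-2u}$, uniformly in $t$. By (6) and (7), the first sum is at most $(1+o(1))\rho_n(v_{\ell,f_0})$. Since $\rho_n(v_{\ell,f_0})=O(n^{-\alpha})$ and $\eta$ is arbitrary, the proposition follows. □

In the setting of Corollary 11, $v_{\ell_0,f}=|\hat\gamma|^{-2}$ for every $f$, and $\|f\|\le R$ on $\mathcal F$. Steps 2–4, with $j=0$ and the second part of Lemma 12, then hold uniformly on $\mathcal F$. This proves the risk bound in Corollary 11(a).

## 5. COMPARISONS

### 5.1. Mollification

Corollary 11(a) holds under the error assumption of HMSV alone. It extends the rate of their Theorem 16 to all $u>0$ and removes the logarithm of their Theorem 21. Adaptation without loss in the rate was already known for other estimators under (1), and the constant is the analog of Ermakov's. Part (c) identifies a mollifier order that reaches this constant. The main contribution of the present paper is the case with zeros. There, a scheme is no longer a Fourier multiplier, and the constant depends on $f_0$.

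### 5.2. Methods for Vanishing Transforms

For uniform errors and twice differentiable densities, van Es (2011) combines a left and a right inversion formula and obtains an integrated variance proportional to $\int F(1-F)$. The appearance of this functional is thus due to him. Corollary 10 shows that it governs the local minimax risk among all estimators, at every smoothness. The corollary holds whenever the functional is finite.

For $m$-fold convolutions of the uniform law on the line, Belomestny and Goldenshluger (2021) obtain the standard $L^2$ rate under a moment condition of order greater than $2m-1$. Theorem 9 includes the order $2m-1$, gives the exact constant adaptively, and applies to balls in every dimension.

## 6. CONCLUSION

Under the division property and our integrability and moment conditions, the local minimax risk over Besov–Nikolskiĭ balls is determined by the best unbiased inversion scheme, and a single estimator attains it. For convolution powers of radial beta laws, the constant is given by (9). The results are asymptotic and do not cover supersmooth errors. The estimator establishes attainability, and we make no claim about its finite sample performance.

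## APPENDIX A. Proofs of Propositions 2 and 6

**Proof of Proposition 2.** (a) The functions $\Theta_\xi(\zeta)=\langle\xi\rangle^a\Theta(\xi+\zeta)$ are bounded in $C^\infty$ of the unit ball, uniformly in $\xi$. Translate $F$ in the same way, and fix a small $c_1>0$. If $|\Theta_\xi(0)|\ge c_1$, apply Leibniz's rule to $F=(\Theta_\xi F)/\Theta_\xi$.

Otherwise, some partial derivative, say $\partial_1\Theta_\xi(0)$, is bounded away from zero. Then $x=(\Theta_\xi(\zeta),\zeta_2,\dots,\zeta_d)$ are coordinates, with uniform bounds, on a cube of fixed size centered at $(\Theta_\xi(0),0,\dots,0)$. If $c_1$ is small enough, this cube meets $\{x_1=0\}$. In these coordinates, $G:=\Theta_\xi F=x_1F$, so that

$$F(x)=\int_0^1\partial_1G(tx_1,x_2,\dots,x_d)\,dt .$$

Differentiating gives (3).

(b) Apply (3) first to $\Theta_1$ and $F$, and then to $\Theta_2$ and $\Theta_1F$. For the second claim, apply the one-dimensional inequality to the derivatives of $F$ in the other variables.

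(c) All derivatives of $\hat\gamma$ are bounded. On the unit ball around $\xi$, use the interpolation inequality $\|\partial^\sigma\hat\gamma\|_\infty\le C\|\hat\gamma\|_\infty^{1-|\sigma|/k}\|\hat\gamma\|_{C^k}^{|\sigma|/k}$ with $k$ large. It gives $|\partial^\sigma\hat\gamma(\xi)|\le C_{\sigma,\eta}\langle\xi\rangle^{-a+\eta}$ for all $\eta>0$. Every derivative of $1/\hat\gamma$ is therefore $O(\langle\xi\rangle^{a'})$, and Leibniz's rule gives (3). □

The next lemma builds a scheme from the minimum norm solution of the adjoint equation. This is how efficient influence functions arise in semiparametric theory (van der Vaart, 1991; Trabs, 2015). For a continuous weight $q\asymp\langle y\rangle^{-2N}$, put

$$\|h\|_q^2:=\int\frac{|Th|^2}q,\qquad v_q(\xi):=\sup\{|\hat h(\xi)|^2:h\in\mathcal S,\ \|h\|_q\le1\}.$$

LEMMA A.1. *Assume (A2) and that $\hat\gamma$ has $D(a')$. Fix $j$, and let the integer $N$ be large enough.*

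(a) *We have $v_q\le C\langle\xi\rangle^{2a'}$, and $\|\hat h\|_{H^j(|\xi|<t)}\le Ct^{a'}\|h\|_q$ for $t\ge1$ and $h\in\mathcal S$.*

(b) *There are real $h_1,h_2,\dots\in\mathcal S$, orthonormal for $\|\cdot\|_q$, such that $v_q=\sum_k|\hat h_k|^2$.*

(c) *Suppose that $\int_Qv_q\le C\langle Q\rangle^{2a}$ for all $Q$, as is the case if $a'=a$. Then, for every $\psi$, there is $\ell\in\mathcal L_{2N}$ such that $v_{\ell,f}\le v_q$ whenever $\psi*Tf\le q$.*

**Proof.** By (3) and Sobolev's embedding, for $|\sigma|\le j$,

$$|\partial^\sigma\hat h(\xi)|^2\le C\langle\xi\rangle^{2a'}\|\widehat{Th}\|^2_{H^N(|\zeta-\xi|<N)} .$$

Moreover, $\|\widehat{Th}\|_{H^N(\mathbb R^d)}\asymp\|h\|_q$. This gives the first claim of (a), and integration over $|\xi|<t$ gives the second.

For (b), apply Gram–Schmidt to a countable dense set of real Schwartz functions. Then use Parseval's identity for the bounded functional $h\mapsto\hat h(\xi)$.

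For (c), let $\lambda(\xi,y)=\sum_k\hat h_k(\xi)Th_k(y)/q(y)$. The series converges in $L^2(Q\times\mathbb R^d,d\xi\,q\,dy)$ for each $Q$, so it has a Borel version. For almost every $\xi$,

$$\int|\lambda(\xi,\cdot)|^2q=v_q(\xi),\qquad\int\lambda(\xi,\cdot)\,Th=\hat h(\xi)\quad\text{for all }h\in\mathcal S .$$

Define $\ell=\lambda^\psi$ by (5) for these $\xi$, and $\ell=0$ for the others. It is continuous in $y$, and

$$|\ell(\xi,y)|^2\le\int|\lambda(\xi,y+z)|^2\psi(z)\,dz\le Cv_q(\xi)\langle y\rangle^{2N}.$$

This gives the growth bounds in Definition 3, and also $v_{\ell,f}(\xi)\le\int|\lambda(\xi,\cdot)|^2\,(\psi*Tf)$. Applying the identity for $\lambda$ to the translates of $h$ yields $\int\ell(\xi,\cdot)Th=\hat h(\xi)$. Hence the continuous functions $x\mapsto E\ell(\xi,x+\varepsilon)$ and $\chi_\xi$ coincide. □

We use van Trees' inequality (Gill and Levit, 1995), which Belitser and Levit (1995) applied to Pinsker's theorem. Let $\zeta$ have a compactly supported prior density $\pi$ with Lipschitz square root, and let $I_\zeta(\mathbf c)$ be the Fisher information of the sample in the direction $\mathbf c$. For every statistic $S$ and all vectors $\mathbf a$ and $\mathbf c\ne0$,

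$$E(S-\mathbf a\cdot\zeta)^2\ge\frac{(\mathbf a\cdot\mathbf c)^2}{EI_\zeta(\mathbf c)+4\int(\partial_{\mathbf c}\sqrt\pi)^2}. \tag{A.1}$$

Below, the density of one observation is affine in $\zeta$, with likelihood ratios bounded above and below. The regularity required for (A.1) therefore holds.

**Proof of Proposition 6.** It suffices to prove the bound for all small $\eta$, with $(1-\eta)^{2u+6}$ in place of $1-\eta$.

*Step 1: the center and the weight.* Fix an integer $k>r+d$. Let $\varpi$ be the density proportional to $\langle x/x_0\rangle^{-k}$, with $x_0$ so large that its Besov norm is less than $R$. Put

$$f_1=(1-\eta)\,\psi*f_0+\eta\varpi .$$

If $\eta$ and the support of $\psi$ are small, then

$$|f_1-f_0|_r<\delta/2,\quad\|f_1\|_{B^u_{2,\infty}}<R,\quad e_{f_1}(t)=o(t^{-2u}),\quad f_1\ge c\langle x\rangle^{-k}. \tag{A.2}$$

Fix $a'$ with $a<a'<a+\min(u,d/2)$, and a scheme $\ell_0\in\mathcal L_{p_0}$. Take $N>k+p_0$ large enough for Lemma A.1 with $j=k+d$. Since $T\varpi\ge c\langle y\rangle^{-k}$, there is $c'>0$ such that

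$$q:=\psi*Tf_0+c'\langle y\rangle^{-2N}\qquad\text{satisfies}\qquad Tf_1\ge(1-\eta)q .$$

As $\psi*Tf_0\in\mathcal S$, we have $q\asymp\langle y\rangle^{-2N}$ and $|\nabla q|\le Cq$. The identity $\hat h(\xi)=\int\ell_0(\xi,\cdot)Th$ gives $v_q(\xi)\le\int|\ell_0(\xi,\cdot)|^2q$, whence

$$\int_Qv_q\le C\langle Q\rangle^{2a}. \tag{A.3}$$

By Lemma A.1(c), some scheme satisfies $v_{\ell,f_0}\le v_q$. It remains to bound the minimax risk from below in terms of $\rho_n(v_q)$.

*Step 2: the submodel.* Let $K=n^{1/(2u+b)}$, so that $K^{-2u}=K^b/n=n^{-\alpha}$. For $|i|\le I$, consider the shells $A_i=\{t_i\le|\xi|<t_{i+1}\}$, where now $t_i=K(1-\eta)^{-i}$. Let $\phi_i$ be a smooth radial function with values in $[0,1]$, supported in the interior of $A_i/K$. Let $P_i$ be the Fourier multiplier with symbol $\phi_i(\cdot/K)$. Choose $\theta$ within $\eta n^{-\alpha}/2$ of the supremum defining $\rho_n(v_q)$, and put

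$$\theta_i=\int_{A_i}\theta,\qquad s_i=\frac1n\sum_{j\le D}\|P_ih_j\|^2 .$$

By (A.3) and the constraint on $\theta$, the frequencies outside the shells contribute an arbitrarily small multiple of $n^{-\alpha}$ to (7) if $I$ is large. By (A.3) again, the same holds for the parts of the shells where $\phi_i(\cdot/K)\ne1$, if these are thin boundary layers. We can thus fix $I$ and the $\phi_i$ independently of $n$, and then choose $D=D(n)$, so that $s_i>0$ and, by (6),

$$\sum_iH(\theta_i,s_i)\ge\rho_n(v_q)-\eta n^{-\alpha} \tag{A.4}$$

for large $n$. Define

$$\lambda_i^2=\min\{(1-\eta)^{2u+3}\theta_i/s_i,\ 1/\eta\},\qquad h_\zeta=\sum_ih_{\zeta,i},\qquad h_{\zeta,i}=\frac{\lambda_i}{\sqrt n}\sum_{j\le D}\zeta_{ij}P_ih_j .$$

The function $h_\zeta$ is real and has integral zero.

*Step 3: the submodel stays in the neighborhood.* Let $\zeta$ be standard Gaussian. By Lemma A.1(a), the map $\zeta\mapsto\|h_{\zeta,i}\|$ is Lipschitz with constant $Cn^{-1/2}K^{a'}=o(K^{-u})$. Its mean square is $\lambda_i^2s_i$. By the Gaussian Poincaré inequality, with probability tending to one,

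$$\|h_{\zeta,i}\|\le\lambda_i\sqrt{s_i}+o(K^{-u})\qquad\text{for all }i. \tag{A.5}$$

Fourier inversion, the Cauchy–Schwarz inequality, and Lemma A.1(a) give, for $|\sigma|\le1$,

$$|\partial^\sigma P_ih(x)|\le CK^{|\sigma|+a'+d/2}\langle x\rangle^{-k-d}\|h\|_q . \tag{A.6}$$

Put $\Xi=\langle x\rangle^kh_\zeta$ and $c_0=u+a-a'>0$. By (A.6) and orthonormality, $\Xi(x)$ and the components of $K^{-1}\nabla\Xi(x)$ are centered Gaussian variables with standard deviation at most $CK^{-c_0}\langle x\rangle^{-d}$. For $l>d$, the rescaled Sobolev inequality yields

$$E\|\Xi\|_\infty^l\le CK^d\int E\big(|\Xi|^l+K^{-l}|\nabla\Xi|^l\big)\le CK^{d-c_0l}.$$

Taking $l$ large shows that, with probability tending to one,

$$\sup_x\langle x\rangle^k|h_\zeta(x)|=o(1). \tag{A.7}$$

Let $\mathcal G$ be a compact set, of Gaussian measure tending to one, on which (A.5) and (A.7) hold with deterministic $o(\cdot)$ terms. By the Lipschitz bound and (A.6), both statements also hold uniformly on $\mathcal G_1=\{\zeta:\operatorname{dist}(\zeta,\mathcal G)\le1\}$.

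Let $\zeta\in\mathcal G_1$ and let $n$ be large. By (A.2) and (A.7), $|h_\zeta|\le\eta f_1$ and $|h_\zeta|_r<\delta/2$. For $t_i\le t<t_{i+1}$, (A.5) gives

$$e_{h_\zeta}(t)\le(1-\eta)^{2u+3}R^2t_i^{-2u}+o(K^{-2u})\le(1-\eta)^2R^2(1+t)^{-2u}.$$

The last bound extends to all $t>0$, because $e_{h_\zeta}$ is constant below the shells and zero above them. Beyond a fixed $t_*$, (A.2) gives $e_{f_1}(t)^{1/2}\le\eta R(1+t)^{-u}$. For $t\le t_*$, we use $\|f_1\|_{B^u_{2,\infty}}<R$ and $\|h_\zeta\|\to0$. In both ranges, the triangle inequality gives $e_{f_1+h_\zeta}(t)\le R^2(1+t)^{-2u}$. Hence $f_1+h_\zeta\in\mathcal U_{r,\delta}(f_0)$.

*Step 4: the information.* We have $|\sqrt{q(y)/q(x)}-1|\le C|x-y|\langle x-y\rangle^N$, and the kernel of $P_i$ is a Schwartz function rescaled by $K$. By Young's inequality, $q^{-1/2}P_iq^{1/2}-P_i$ has operator norm $O(1/K)$ on $L^2$.

For a direction $\mathbf c=(c_{ij})$, put $\Upsilon_i=q^{-1/2}\sum_jc_{ij}Th_j$, so that $\|\Upsilon_i\|^2=\sum_jc_{ij}^2$. The $P_i$ commute with $T$ and are contractions with orthogonal ranges. Therefore

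$$n\|h_{\mathbf c}\|_q^2=\Big\|\sum_i\lambda_iq^{-1/2}P_iq^{1/2}\Upsilon_i\Big\|^2\le(1+o(1))\sum_{i,j}\lambda_i^2c_{ij}^2,$$

uniformly in $\mathbf c$. On $\mathcal G_1$, we have $T(f_1+h_\zeta)\ge(1-\eta)^2q$, and so $I_\zeta(\mathbf c)\le(1-\eta)^{-2}n\|h_{\mathbf c}\|_q^2$.

Let $\Omega(\zeta)=(1-\operatorname{dist}(\zeta,\mathcal G))_+$, and let $\pi$ be proportional to $\Omega^2$ times the standard Gaussian density. The gradient of $\Omega$ has norm at most one and vanishes almost everywhere on $\mathcal G$. With Gaussian expectations,

$$4\int(\partial_{\mathbf c}\sqrt\pi)^2=\frac{E(2\partial_{\mathbf c}\Omega-\Omega\,\mathbf c\cdot\zeta)^2}{E\Omega^2}\le(1+o(1))|\mathbf c|^2 .$$

*Step 5: the Bayes risk.* With $c_{ij}=a_{ij}/(1+\lambda_i^2)$, (A.1) gives

$$E(S-\mathbf a\cdot\zeta)^2\ge(1-\eta)^3\sum_{i,j}\frac{a_{ij}^2}{1+\lambda_i^2}$$

for large $n$, uniformly in $\mathbf a$ and $S$. Apply this to each coordinate of $h_\zeta$ in a real orthonormal basis of $L^2$, and sum. We obtain

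$$\mathcal R_n(\mathcal U_{r,\delta}(f_0))\ge(1-\eta)^3\sum_i\frac{\lambda_i^2s_i}{1+\lambda_i^2}\ge(1-\eta)^{2u+6}\sum_iH(\theta_i,s_i).$$

Together with (A.4), this completes the proof. □

## APPENDIX B. Proof of Theorem 9

Let $Z$ be the zero set of $\hat\gamma_0$. By (4), it is a union of spheres whose consecutive radii differ by $1/2+o(1)$. Let $z(\xi)$ be a measurable choice of a nearest point of $Z$, and put $\varrho(\xi)=|\xi-z(\xi)|$. By (4) and the simplicity of the zeros, $|\hat\gamma(\xi)|\ge c\langle\xi\rangle^{-a}\varrho(\xi)^m$.

Differentiating $E\chi_\xi(x+\varepsilon)=\hat\gamma(\xi)\chi_\xi(x)$ shows that $E[(x+\varepsilon)^\sigma\chi_z(x+\varepsilon)]=0$ for $z\in Z$ and $|\sigma|<m$. For $\xi\notin Z$ and $z=z(\xi)$, define

$$\ell_0(\xi,y):=\frac{1}{\hat\gamma(\xi)}\Big(\chi_\xi(y)-\chi_z(y)\sum_{k<m}\frac{(-2i\pi(\xi-z)\cdot y)^k}{k!}\Big), \tag{B.1}$$

and set $\ell_0=0$ for $\xi\in Z$. Taylor's formula gives

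$$|\ell_0(\xi,y)|^2\le C\langle\xi\rangle^{2a}\langle y\rangle^{2m-2}\min\{\langle y\rangle^2,\varrho(\xi)^{-2}\}. \tag{B.2}$$

The set $\{\xi\in Q:\varrho(\xi)\le t\}$ has measure at most $Ct$. It follows that $\ell_0\in\mathcal L_{2m-1}$.

LEMMA B.1. *Let $f$ be a density with $|f|_{2m-1}<\infty$. Then $\mathcal V(f)<\infty$. For integers $N$, put $I_N(\ell)=N^{1-b}\int_{N\le|\xi|<N+1}v_{\ell,f}$. Every scheme satisfies $\liminf_NI_N(\ell)\ge b\mathcal V(f)$, and*

$$\inf_{\ell\in\mathcal L_{2m-1}}\limsup_NI_N(\ell)=b\mathcal V(f).$$

**Proof.** *Step 1: the limit equation.* For $s\in[0,1)$ and $\omega\in S^{d-1}$, put $\xi_N=(N+s)\omega$, $\vartheta=2\pi s-\pi a_0/2$, and $\Lambda_N=N^{-a}\overline{\chi_{\xi_N}}\,\ell(\xi_N,\cdot)$. In polar coordinates,

$$I_N(\ell)=(1+o(1))\iint\|\Lambda_N\|^2_{L^2(g)}\,ds\,d\omega .$$

By (4),

$$N^a\hat\gamma(\xi_N+\zeta)\to\big(A\cos(\vartheta+2\pi\omega\cdot\zeta)\big)^m, \tag{B.3}$$

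locally uniformly in $\zeta$, together with all derivatives. Define

$$\mathsf L\Lambda(y)=\frac A2\big(e^{i\vartheta}\Lambda(y-\omega)+e^{-i\vartheta}\Lambda(y+\omega)\big),$$

so that $\mathsf L\chi_\zeta=A\cos(\vartheta+2\pi\omega\cdot\zeta)\chi_\zeta$. Let $W(s,\omega)$ be the infimum of $\|\Lambda\|^2_{L^2(g)}$ over the measurable solutions of $\mathsf L^m\Lambda=1$.

*Step 2: evaluation of $\iint W$.* Fix $y$ in the slab $0\le y\cdot\omega<2$. Put $\varsigma=-e^{2i\vartheta}$ and write $\Lambda(y+2j\omega)=\varsigma^jx_j$. With $\Delta x_j=x_j-x_{j-1}$, the equation $\mathsf L^m\Lambda=1$ reads

$$\Delta^mx_j=(2e^{i\vartheta}/A)^m\varsigma^{-j},\qquad j\in\mathbb Z. \tag{B.4}$$

Any two solutions differ by a polynomial in $j$ of degree less than $m$.

For $l\ge1$, let $G^{(l)}_j=G_{j-l}$. For $l\le0$, let $G^{(l)}_j$ be $G_{j-l}$ minus the polynomial of degree $m-1$ that agrees with it on $j\ge l$. Then $\Delta^mG_j^{(l)}=1_{\{j=l\}}$ and $|G_j^{(l)}|\le C\langle j\rangle^{m-1}1_{\{|l|\le|j|\}}$. A solution of (B.4) is therefore

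$$x=(2e^{i\vartheta}/A)^m\sum_l\varsigma^{-l}G^{(l)} .$$

In the sequence space with weights $g(y+2j\omega)$,

$$\sum_l\|G^{(l)}\|^2\le C\sum_j\langle j\rangle^{2m-1}g(y+2j\omega),$$

and the right-hand side is integrable over the slab. The minimal norm of a solution is the distance from $x$ to the polynomials of degree less than $m$. A minimizer can be chosen measurably in $y$, since it solves a finite-dimensional least squares problem. Thus $W(s,\omega)$ is the integral of this squared distance over the slab.

As $s$ ranges over $[0,1)$, $\varsigma$ is uniform on the unit circle. By Parseval's identity, the mean of the squared distance is $(2/A)^{2m}$ times the sum over $l$ of the squared distances from $G^{(l)}$ to the polynomials. Substituting $y+2l\omega$ for $y$ in the $l$th term gives

$$\iint W\,ds\,d\omega=b\mathcal V(f)<\infty .$$

*Step 3: every scheme obeys the bound.* Let $\ell\in\mathcal L_p$ and $q=g+\eta\langle y\rangle^{-p-d-1}$. For almost every $(s,\omega)$, Definition 3(i) holds at all $\xi_N$. Suppose that $\liminf_N\|\Lambda_N\|_{L^2(q)}$ is finite. Along a subsequence attaining it, $\Lambda_N$ has a weak limit $\Lambda$ in $L^2(q)$.

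Let $\hat h\in C_c^\infty$, and define $h_N$ by $\hat h_N=N^a\hat\gamma(\xi_N+\cdot)\hat h$. Integrating Definition 3(i) against $\overline{\chi_{\xi_N}}h$ gives $\int\Lambda_Nh_N=\int h$. By (B.3), $h_N$ converges in $\mathcal S$, and in the limit $\int(\mathsf L^m\Lambda)h=\int h$. Hence $\mathsf L^m\Lambda=1$, and

$$\liminf_N\|\Lambda_N\|^2_{L^2(q)}\ge W(s,\omega).$$

Fatou's lemma and Definition 3(ii) yield $\liminf_NI_N(\ell)+C\eta\ge b\mathcal V(f)$. Let $\eta\downarrow0$.

*Step 4: the bound is approached.* With $\omega=\xi/|\xi|$, consider the schemes

$$\ell_0(\xi,y)+|\xi|^a\sum_kc_k(\omega\cdot y)^{n_k}\chi_{z(\xi+\zeta_k)}(y), \tag{B.5}$$

where the sum is finite, $c_k\in\mathbb Q+i\mathbb Q$, $\zeta_k\in\mathbb Q^d$, and $0\le n_k<m$. They form a countable subset of $\mathcal L_{2m-1}$. We enumerate it starting with $\ell_0$.

Let $Z_\infty=\{\zeta:\cos(\vartheta+2\pi\omega\cdot\zeta)=0\}$. For almost every $(s,\omega)$, we have $0\notin Z_\infty$, and every rational $\zeta$ has a unique nearest point in $Z_\infty$. By (4), $z(\xi_N+\zeta)-\xi_N$ converges to this point. The points so obtained are dense in $Z_\infty$.

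For each scheme (B.5), the functions $\Lambda_N$ then converge pointwise and are dominated by a multiple of $\langle y\rangle^{m-1}$. They therefore converge in $L^2(g)$. The limit $\Lambda^0$ for $\ell_0$ solves $\mathsf L^m\Lambda^0=1$. The limits for all schemes (B.5) are dense in $\Lambda^0+\mathcal E$, where

$$\mathcal E=\operatorname{span}\{(\omega\cdot y)^k\chi_\zeta:k<m,\ \zeta\in Z_\infty\}.$$

We claim that $\mathcal E$ is dense among the solutions of $\mathsf L^m\Lambda=0$ in $L^2(g)$. Fix $\zeta_0\in Z_\infty$. By Step 2, such a solution has the form $\chi_{\zeta_0}(y)\sum_{k<m}(\omega\cdot y)^k\phi_k(y)$, with measurable $2\omega$-periodic functions $\phi_k$. Multiplying by the indicator of $\{\max_k|\phi_k|\le t\}$ and letting $t\to\infty$, we may assume that the $\phi_k$ are bounded. The characters of $\mathbb R^d/2\omega\mathbb Z$ span a dense subspace of $L^2$ of any finite measure, in particular of the image of $\langle y\rangle^{2m-2}g\,dy$. Their products with $\chi_{\zeta_0}$ are exactly the $\chi_\zeta$ with $\zeta\in Z_\infty$. This proves the claim.

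Consequently, the infimum of $\lim_N\|\Lambda_N\|^2_{L^2(g)}$ over the schemes (B.5) equals $W(s,\omega)$. Let $\ell^{(J)}\in\mathcal L_{2m-1}$ use, at each $\xi$, the scheme with the smallest $v_{\ell,f}(\xi)$ among the first $J$. By (B.2), its integrand in $I_N$ is at most a constant times

$$E_f\big[\langle Y\rangle^{2m-2}\min\{\langle Y\rangle^2,\varrho(\xi_N)^{-2}\}\big].$$

This is a decreasing function of $\varrho(\xi_N)$, and it is integrable on $(0,\infty)$ because $|f|_{2m-1}<\infty$. Also, $\{s:\varrho(\xi_N)\le t\}$ has measure at most $Ct$. The integrands are thus uniformly integrable in $(s,\omega)$. Letting first $N$ and then $J$ tend to infinity gives $I_N(\ell^{(J)})\to\iint W=b\mathcal V(f)$. □

**Proof of Theorem 9.** *Positivity.* The density $\gamma$ is positive on the open ball of radius $m$. If $x$ is a Lebesgue density point of $\{f_0>0\}$, then $Tf_0>0$ on the closed ball of radius $m$ around $x$. At $y=x+m\omega$, the weights in (9) are therefore positive for $-m\le j\le0$. On this range, $G=(0,\dots,0,1)$, which is not a polynomial of degree less than $m$. Hence $\mathcal V(f_0)>0$.

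*Upper bound.* By Lemma B.1 and Lemma 4(a), for every $\eta>0$ there is $\ell\in\mathcal L_{2m-1}$ with

$$\limsup_nn^\alpha\rho_n(v_{\ell,f_0})\le P(\mathcal V(f_0)+\eta)^\alpha .$$

Apply Proposition 5 with $p=p_0=2m-1$.

*Lower bound.* If $f_0$ has all moments, Proposition 6, Lemma B.1, and Lemma 4(b) give

$$\liminf_nn^\alpha\mathcal R_n(\mathcal U_{2m-1,\delta}(f_0))\ge P\mathcal V(f_0)^\alpha\qquad\text{for every }\delta>0. \tag{B.6}$$

For general $f_0$, form $f_1$ as in (A.2), with $r=2m-1$. Multiply it by smooth cutoffs on growing balls and renormalize. The resulting densities converge to $f_1$ in $|\cdot|_{2m-1}$ and in every Sobolev space, so they eventually lie in $\mathcal F$. There are thus compactly supported $f^{(k)}\in\mathcal F$ with $|f^{(k)}-f_0|_{2m-1}\to0$. For large $k$, $\mathcal U_{2m-1,\delta}(f_0)$ contains a neighborhood of $f^{(k)}$, to which (B.6) applies.

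It remains to show that $\liminf_k\mathcal V(f^{(k)})\ge\mathcal V(f_0)$ along a subsequence on which $Tf^{(k)}\to Tf_0$ almost everywhere. The infimum in (9) is lower semicontinuous under pointwise convergence of the weights. Indeed, if fewer than $m$ limiting weights are positive, its value at the limit is zero. Otherwise, near-minimizing polynomials with bounded objective values have bounded coefficients, and Fatou's lemma applies along a convergent subsequence. A further application of Fatou's lemma, in $(y,\omega)$, gives the required inequality. Hence (B.6) holds for $f_0$. Since $\mathcal R_n\le\mathcal R_n^*$, the theorem follows. □

## REFERENCES

Belitser, E.N. & B.Y. Levit (1995) On minimax filtering over ellipsoids. *Mathematical Methods of Statistics* 4, 259–273.

Belomestny, D. & A. Goldenshluger (2021) Density deconvolution under general assumptions on the distribution of measurement errors. *Annals of Statistics* 49(2), 615–649.

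Butucea, C. & A.B. Tsybakov (2008) Sharp optimality in density deconvolution with dominating bias. I. *Theory of Probability & Its Applications* 52(1), 24–39.

Carroll, R.J. & P. Hall (1988) Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83(404), 1184–1186.

Cavalier, L. & A.B. Tsybakov (2002) Sharp adaptation for inverse problems with random noise. *Probability Theory and Related Fields* 123, 323–354.

Comte, F. & C. Lacour (2013) Anisotropic adaptive kernel deconvolution. *Annales de l'IHP Probabilités et Statistiques* 49, 569–609.

Delaigle, A. & A. Meister (2011) Nonparametric function estimation under Fourier-oscillating noise. *Statistica Sinica* 21, 1065–1092.

Efromovich, S. (1997) Density estimation for the case of supersmooth measurement error. *Journal of the American Statistical Association* 92(438), 526–535.

Efromovich, S. (2008) Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Annals of Statistics* 36(3), 1127–1155.

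Ermakov, M. (2017a) On one property of Tikhonov regularization algorithm. arXiv:1704.06998.

Ermakov, M. (2017b) On minimax nonparametric estimation of signal in Gaussian noise. arXiv:1710.00576.

Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Feuerverger, A., P.T. Kim, & J. Sun (2008) On optimal uniform deconvolution. *Journal of Statistical Theory and Practice* 2, 433–451.

Gill, R.D. & B.Y. Levit (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goldenshluger, A. & T. Kim (2021) Density deconvolution with non-standard error distributions: Rates of convergence and adaptive estimation. *Electronic Journal of Statistics* 15(1), 3394–3427.

Groeneboom, P. & G. Jongbloed (2003) Density estimation in the uniform deconvolution model. *Statistica Neerlandica* 57, 136–157.

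Hall, P. & A. Meister (2007) A ridge-parameter approach to deconvolution. *Annals of Statistics* 35(4), 1535–1558.

Hohage, T., P. Maréchal, L. Simar, & A. Vanhems (2024) A mollifier approach to the deconvolution of probability densities. *Econometric Theory* 40, 320–359.

Hörmander, L. (1958) On the division of distributions by polynomials. *Arkiv för Matematik* 3, 555–568.

Karamehmedović, M., P. Maréchal, & M. Petrov (2026) A variational mollification approach to circular deconvolution. arXiv:2609.17849.

Louis, A.K. & P. Maass (1990) A mollifier method for linear operator equations of the first kind. *Inverse Problems* 6(3), 427–440.

Nemirovski, A. (2000) Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*. Lecture Notes in Mathematics, vol. 1738. Springer.

Nemirovsky, A.S. & D.B. Yudin (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

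Pinsker, M.S. (1980) Optimal filtering of square integrable signals in Gaussian white noise. *Problems of Information Transmission* 16, 120–133.

Rigollet, P. & A.B. Tsybakov (2007) Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics* 16, 260–280.

Trabs, M. (2015) Information bounds for inverse problems with application to deconvolution and Lévy models. *Annales de l'IHP Probabilités et Statistiques* 51, 1620–1650.

van der Vaart, A. (1991) On differentiable functionals. *Annals of Statistics* 19, 178–204.

van Es, B. (2011) Combining kernel estimators in the uniform deconvolution problem. *Statistica Neerlandica* 65, 275–296.

Watson, G.N. (1944) *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
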